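# MINIMAX PREDICTION OF THE MEAN RESPONSE IN POISSON FUNCTIONAL REGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* For generalized functional regression with a variance function bounded above and below, Du and Wang (2014) obtained the prediction rate $n^{-2s/(2s+1)}$, where $s$ is the combined smoothness of the coefficient function and the predictor. This paper determines how far that rate extends to a Poisson response. We assume a Sacks–Ylvisaker covariance, a kurtosis bound $L>3$, bounded roughness of the coefficient function, and a bounded $p$th moment of the mean response, with $p>2$. The minimax rate for the squared error in predicting the mean response is then
$$n^{-2s/(2s+1)}+n^{-(1-2/p)4s/(4s+1)},$$
so the usual rate holds if and only if $p\ge 8s+4$. The transition moves to $p=4$ if the intercept and the norm of the coefficient function are also bounded, and to $p=3-1/(s+1)$ if instead the predictor is Gaussian. Matching upper and lower bounds are given in all three cases. For Gaussian predictors and $2<p<3$, penalized likelihood with the customary smoothing parameter is suboptimal by a power of $n$, while a thresholded version tuned by the total count is optimal.

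*Key words and phrases:* Bounded kurtosis, functional log-linear regression, minimax lower bound, penalized likelihood, phase transition, rare events.

## 1. Introduction

Optimal prediction in the functional linear model is well understood; see Crambes, Kneip, and Sarda (2009), Yuan and Cai (2010), and Cai and Yuan (2012). For responses from an exponential family, Müller and Stadtmüller (2005) studied truncated expansions and Cardot and Sarda (2005) studied penalized splines. Dou, Pollard, and Zhou (2012) found the optimal rate for the coefficient function with Gaussian predictors, and Shang and Cheng (2015) developed inference under a roughness penalty.

Du and Wang (2014) took the mean response as the target. For a coefficient function with $m$ derivatives and a covariance satisfying the Sacks–Ylvisaker conditions of order $r-1$, they obtained the rate $n^{-2s/(2s+1)}$, $s=m+r$, and showed that penalized likelihood attains it. Their argument replaces the error in the mean by the error in the linear predictor, and sets the intercept to zero. The replacement uses a bounded variance function. Log-linear regression, one of their leading examples, is therefore outside their theory.

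The closest result for counts that we know of is due to Wu, Luo, and Zhang (2026). They obtain the usual rate for the mean response in a class of models that includes Poisson regression, assuming a sub-Gaussian predictor and parameters in a bounded set. Neither restriction belongs to the formulation of Du and Wang, where the predictor only has bounded kurtosis and the penalty leaves the intercept and low-degree polynomials free.

We show that removing either restriction can change the rate, and we find the exact rate when one or both are removed. The source of the change is that the Fisher information weights a curve by its mean $\mu$, whereas the loss weights it by $\mu^2$. Rare curves can thus dominate the loss while supplying little information. With a Brownian covariance and a second-derivative penalty, for example, no estimator attains the rate $n^{-6/7}$ over the full class unless the moment bound has order at least 28.

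The problem resembles regression under covariate shift (Ma, Pathak, and Wainwright (2023)), except that the shift is determined by the unknown regression function. It differs from least squares with heavy-tailed errors (Han and Wellner (2019)) because the regression function itself is heavy-tailed.

Several of our tools are borrowed. The Gaussian smoothing in Lemma A.3 comes from PAC-Bayesian margin bounds (Langford and Shawe-Taylor (2002)), and its use under fourth moment conditions from Audibert and Catoni (2011) and Oliveira (2016). That the number of events acts as the sample size is familiar from rare-event regression (Wang (2020)). The need for predictors outside the model has a parallel in Mourtada, Vaškevičius, and Zhivotovskiy (2021).

Section 2 describes the model and Section 3 the estimators. Section 4 gives the rates, and Section 5 discusses their scope. The proofs are in the Appendices.

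## 2. The Model

Let $(Y_i,X_i)$, $i=1,\dots,n$, be independent copies of $(Y,X)$. The predictor $X$ is a random element of $L_2[0,1]$ with law $F$, mean zero and covariance kernel $K$. For $\theta=(\alpha,\beta)\in\mathbb R\times W_2^m$, $m\ge1$, put $\eta_\theta(X)=\alpha+\int\beta X$. Given $X$, the response is Poisson with mean $\mu(X)=\exp\eta_{\theta_0}(X)$.

An estimator $\hat\mu$ is any function of a curve that is constructed from the sample. Its prediction error is
$$\mathcal L(\hat\mu)=\int(\hat\mu-\mu)^2\,dF .$$
We call $\hat\mu$ a plug-in estimator if it has the form $\exp\eta_{\hat\theta}$.

Write $J(\beta)=\int(\beta^{(m)})^2$ and $\langle f,g\rangle_K=\iint f(u)K(u,v)g(v)\,du\,dv$. We fix $K$ and constants $R>0$, $M>1$, $L>3$, $p\ge2$, and use the following conditions.

**C1.** $J(\beta_0)\le R^2$.

**C2.** $E\mu(X)^p\le M^p$.

**C3.** $K$ satisfies the Sacks–Ylvisaker conditions of order $r-1$, $r\ge1$, and $\|\cdot\|_K$ is a norm on $W_2^m$.

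**C4.** $E(\int fX)^4\le L\|f\|_K^4$ for all $f\in L_2[0,1]$.

Conditions C3 and C4 correspond to A3 and A4 of Du and Wang (2014). Condition C2 takes the place of their bounds on the variance function. Up to the constant, it is a bound on $EY^p$.

Put $s=m+r\ge2$ and $\gamma=2s/(2s+1)$. We use C3 only through the following known consequence (Yuan and Cai (2010), building on Ritter, Wasilkowski, and Woźniakowski (1995)). The form $\|\cdot\|_K^2+J$ is equivalent to the squared Sobolev norm, and it has an orthogonal basis $\{\varphi_k\}$ such that, for $\beta=\sum_k\beta_k\varphi_k$,
$$\|\beta\|_K^2=\sum_k\beta_k^2,\qquad J(\beta)=\sum_k\nu_k\beta_k^2. \tag{2.1}$$
Here $\nu_k$ is nondecreasing, $\nu_1=\dots=\nu_m=0$, and $\nu_k\asymp k^{2s}$ for $k>m$. We call $\sum_{k>m}\beta_k\varphi_k$ the *rough part* of $\beta$. The remainder is a polynomial of degree less than $m$.

We consider three classes of pairs $(F,\theta_0)$:

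- $\mathcal P_1$ consists of all pairs satisfying C1–C4.
- $\mathcal P_2$ is the subclass of $\mathcal P_1$ with $\alpha_0^2+\|\beta_0\|_K^2\le R^2$.
- $\mathcal P_3$ is the subclass of $\mathcal P_1$ with $F$ Gaussian.

## 3. Estimation

By (2.1), the rough parts allowed by C1 form an ellipsoid with semi-axes of order $k^{-s}$. For $0<\varepsilon\le1$ it contains an $\varepsilon$-net in $\|\cdot\|_K$ with at most $\exp(C\varepsilon^{-1/s})$ points (Wainwright (2019, Example 5.12)). Let $\Theta_\varepsilon$ be the set of $\theta$ whose rough part lies in this net. The intercept and the polynomial part are unrestricted.

The estimator for $\mathcal P_1$ cuts the response into layers and fits each layer separately. For $t=1,2,4,\dots$, define
$$U_t(y)=\frac{y\wedge t-y\wedge\lfloor t/2\rfloor}{t}\in[0,1],\qquad g_t(\eta)=E\,U_t\{\mathrm{Poisson}(e^\eta)\}.$$
Let $\varepsilon_t=(t^{p/2-1}/n)^{s/(2s+1)}$, and let $\hat\theta_t$ minimize
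$$\frac1n\sum_{i=1}^n\big\{U_t(Y_i)-g_t(\eta_\theta(X_i))\big\}^2 \tag{3.1}$$
over $\Theta_{\varepsilon_t}$, to within $1/n$. Put $q_n=n^{-4s/(4s+1)}$, and let $T$ be the largest power of two with $T^p\le1/q_n$. The estimator is
$$\hat\mu_1=\sum_{t=1,2,4,\dots,T}t\,g_t(\eta_{\hat\theta_t}).$$

For $\mathcal P_2$ the first layer suffices. Let $\tilde\theta$ be defined as $\hat\theta_1$, with the added constraint $\alpha^2+\|\beta\|_K^2\le(R+1)^2$, and put
$$\hat\mu_2=\min\{\exp\eta_{\tilde\theta},\ n^{2\gamma/p}\}.$$

For $\mathcal P_3$ we use the penalized likelihood of Du and Wang (2014),
$$\frac1n\sum_{i=1}^n\big\{e^{\eta_\theta(X_i)}-Y_i\eta_\theta(X_i)\big\}+\frac\lambda2J(\beta). \tag{3.2}$$
Let $\hat\mu^{\lambda}$ be the plug-in estimator given by its minimizer, with $\hat\mu^\lambda=0$ if there is none. With $\hat N=\sum_iY_i$, put
$$\hat\lambda=\hat N^{1/(2s+1)}/n,\qquad \hat\mu_3=\hat\mu^{\hat\lambda}\,1\{\hat N\ge\log n\}.$$
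This estimator depends only on $m$ and $r$. The first two also use $K$, $R$ and $p$, but nothing else about $F$.

## 4. Minimax Rates of Convergence

Let $\kappa=2(p-2)/(p-1)$ and
$$r_{n,1}=n^{-\gamma}+n^{-\frac{4s}{4s+1}(1-\frac2p)},\qquad r_{n,2}=n^{-\gamma}+n^{-\frac{4s}{2s+1}(1-\frac2p)},\qquad r_{n,3}=n^{-\gamma}+\Big(\frac{\log n}{n}\Big)^{\kappa}.$$
We begin with the lower bounds.

**Theorem 1.** *Let $p\ge2$. There is $c>0$ such that, for $j=1,2,3$,*
$$\liminf_{n\to\infty}\ \inf_{\hat\mu}\ \sup_{\mathcal P_j}P\{\mathcal L(\hat\mu)\ge c\,r_{n,j}\}>0,$$
*where the infimum is over all estimators. For $j=2$ this holds even if $\alpha_0=0$ is known.*

In particular, uniform consistency is impossible when $p=2$. For every larger $p$ the bounds are attained.

**Theorem 2.** *Let $p>2$. For $j=1,2,3$,*
$$\lim_{A\to\infty}\ \limsup_{n\to\infty}\ \sup_{\mathcal P_j}P\{\mathcal L(\hat\mu_j)>A\,r_{n,j}\}=0 .$$
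*Moreover, $\sup_{\mathcal P_1}E\mathcal L(\hat\mu_1)=O(r_{n,1})$.*

Thus $n^{-\gamma}$ is the minimax rate over $\mathcal P_1$ exactly when $p\ge8s+4$, over $\mathcal P_2$ exactly when $p\ge4$, and over $\mathcal P_3$ exactly when $p>3-1/(s+1)$. Table 1 gives an example.

Table 1. Minimax rates for $K(u,v)=u\wedge v$ and $m=2$.

| Class | $p=5/2$ | $p=3$ | $p=4$ | $p\ge28$ |
|---|---|---|---|---|
| $\mathcal P_1$ | $n^{-12/65}$ | $n^{-4/13}$ | $n^{-6/13}$ | $n^{-6/7}$ |
| $\mathcal P_2$ | $n^{-12/35}$ | $n^{-4/7}$ | $n^{-6/7}$ | $n^{-6/7}$ |
| $\mathcal P_3$ | $(\log n/n)^{2/3}$ | $n^{-6/7}$ | $n^{-6/7}$ | $n^{-6/7}$ |

The exponent in $r_{n,1}$ has a simple interpretation. A group of curves of probability $q$ may have amplitude $q^{-1/4}$ by C4 and mean $q^{-1/p}$ by C2. If only this group produces counts, about $nq$ coefficients can be learned. The remaining ones move the log mean by $q^{-1/4}(nq)^{-s}$, which is of order one at $q=q_n$. The resulting error is $q_n^{1-2/p}$.

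The last result shows that the procedure of Du and Wang has to be modified.

**Theorem 3.** *Let $p>2$. There is $c>0$ for which the following hold.*

*(i) For large $n$, every plug-in estimator satisfies $\sup_{\mathcal P_2}P\{\mathcal L(\hat\mu)\ge c\}\ge1-1/n$.*

*(ii) If $\lambda_n$ is deterministic, $\lambda_n\to0$ and $n\lambda_n\to\infty$, then*
$$\liminf_{n\to\infty}\ \sup_{\mathcal P_3}P\{\mathcal L(\hat\mu^{\lambda_n})\ge c\lambda_n^\kappa\}\ge3/4 .$$

By (i), no choice of $\lambda$ makes the penalized likelihood plug-in uniformly consistent over $\mathcal P_2$. By (ii), the customary choice $\lambda_n\asymp n^{-\gamma}$ has worst-case error at least of order $n^{-\gamma\kappa}$ over $\mathcal P_3$. For $2<p<3$ this exceeds $r_{n,3}$ by a power of $n$.

## 5. Discussion

The low threshold for $\mathcal P_3$ is not a consequence of light tails alone. In Step 2 of Appendix A.1, take $S\equiv1$ and $q=1/(2n)$, omit the rough part, and compare the levels $B$ and $B/2$. The predictor is then uniformly sub-Gaussian. With probability at least $1/2-o(1)$, under either level, no rare curve is sampled and all counts vanish. This gives the lower bound $n^{-(1-2/p)}$, which is slower than $n^{-\gamma}$ whenever $p<4s+2$.

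Our least favorable pairs depend on $n$, so the lower bounds concern uniform performance. They do not conflict with the theorems of Du and Wang (2014), whose assumptions exclude the Poisson family. The estimators $\hat\mu_1$ and $\hat\mu_2$ search over large nets and serve to identify the rates. We do not know whether $r_{n,1}$ can be attained in polynomial time.

## Appendices

Constants $c,C>0$ depend only on $K,m,p,L,M,R$ and may change from line to line. We write $P_n$ for the sample average and $P\psi=\int\psi\,dF$.

### A.1. Proof of Theorem 1

If $(U,V)$ is a centered Gaussian vector, the squared cosine of the angle between $e^U$ and $e^V$ in $L_2$ is $e^{-\mathrm{Var}(U-V)}$. Hence, for every real $a$,
$$E(e^U-ae^V)^2\ge Ee^{2U}\,\{1-e^{-\mathrm{Var}(U-V)}\}. \tag{A.1}$$
Let $G$ be a centered Gaussian process with covariance $K$.

**Lemma A.1.** *Let $\|\varphi\|_K=1$. Let $(Z,S)$ be independent of $G$, with $EZ=0$, $EZ^2=ES^2=1$ and $\max\{EZ^4,3EZ^2S^2,3ES^4\}\le L$. Then*
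$$X=Z\,K\varphi+S\Big\{G-\Big(\int\varphi G\Big)K\varphi\Big\}$$
*has mean zero and covariance $K$, and satisfies C4. Also $\int\varphi X=Z$, and $\int fX=S\int fG$ whenever $\langle f,\varphi\rangle_K=0$.*

Fix a small $\delta>0$ with $3(1+\delta^4)<L$. For $q\to0$ and $2\le z=O(\log(1/q))$, define a law $F_{q,z}$ as follows.

- Take $\varphi=\varphi_1$.
- Let $Z=\pm z$ with probability $q$ each, and $Z=\pm z_1$ with probability $1/2-q$ each.
- Let $S=\delta q^{-1/4}$ if $Z=z$, and $S=s_1$ otherwise.

The positive numbers $z_1$ and $s_1$ are fixed by $EZ^2=ES^2=1$. Both tend to one, and $z_1\le1$. Since $EZ^4\to1$, $EZ^2S^2\to1$ and $ES^4\to1+\delta^4$, Lemma A.1 applies for small $q$.

For a dimension $D$, the vector $\zeta=(\int\varphi_{m+k}G)_{k\le D}$ is standard normal and independent of $(Z,S)$.

*Step 1: the class $\mathcal P_2$ and the term $n^{-\gamma}$.* Let $D=\lceil n^{1/(2s+1)}\rceil$ and $\varepsilon=c_0D^{-s}$. Use $F_{q,z}$ with $q=\varepsilon^4$ and $z=(p\delta)^{-1}\log(\delta/q)$. For $\omega\in\{-1,1\}^D$ take
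$$\alpha=0,\qquad\beta_\omega=\delta\varphi_1+\varepsilon D^{-1/2}\sum_{k\le D}\omega_k\varphi_{m+k},$$
so that $\mu_\omega=\exp(\delta Z+\varepsilon SD^{-1/2}\omega'\zeta)$. For large $n$ we have $\varepsilon S\le\delta$, and therefore
$$E\mu_\omega^p\le e^{p^2\delta^2/2}(e^{p\delta}+\delta),\qquad J(\beta_\omega)\le Cc_0^2,\qquad\|\beta_\omega\|_K^2=\delta^2+\varepsilon^2 .$$
These pairs belong to $\mathcal P_2$ when $\delta$ and $c_0$ are small.

The Varshamov–Gilbert bound gives at least $2^{D/8}$ sign vectors at mutual Hamming distance at least $D/8$. For two of them, apply (A.1) on $\{Z=z_1\}$ and on $\{Z=z\}$ to get
$$P(\mu_\omega-\mu_{\tilde\omega})^2\ge c\varepsilon^2+q(\delta/q)^{2/p}(1-e^{-\delta^2/2})\ge c\,r_{n,2}.$$

Conditioning on $Z_i\ne z$ for all $i$ changes the law of the data by at most $nq=O(n^{1-2\gamma})=o(1)$ in total variation. With $\Delta=\log(\mu_{\tilde\omega}/\mu_\omega)$, the Kullback–Leibler divergence between two conditioned laws is
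$$nE\{\mu_\omega(e^\Delta-1-\Delta)\mid Z\ne z\}\le Cn\varepsilon^2\le Cc_0^2D,$$
where $C$ does not depend on $c_0$. For small $c_0$, Fano's method (Tsybakov (2009, Theorem 2.5)) proves the case $j=2$.

Taking $X=G$, and omitting $\delta\varphi_1$ and the conditioning, the same argument gives the lower bound $n^{-\gamma}$ over $\mathcal P_3\subset\mathcal P_1$.

*Step 2: the class $\mathcal P_1$.* Use $F_{q,2}$ with $q=c_0q_n$, and let $D=\lceil4nq\rceil\to\infty$. Define $B$ by $qB^pe^{p^2/2}=1$. For a unit vector $u\in\mathbb R^D$ take
$$\alpha=\log B-2a,\qquad\beta_u=a\varphi_1+\delta^{-1}q^{1/4}\sum_{k\le D}u_k\varphi_{m+k}.$$
Since $\nu_1=0$, for every $a$ we have
$$J(\beta_u)\le C(nq)^{2s}q^{1/2}=Cc_0^{2s+1/2},$$
which is at most $R^2$ for small $c_0$.

On $\{Z=2\}$ the mean is $\mu_u=Be^{u'\zeta}$, and this event contributes exactly one to $E\mu_u^p$. The contribution of $\{Z\ne2\}$ does not depend on $u$ and tends to zero as $a\to\infty$. Choose $a=a_n$ so large that C2 holds and $nE(\mu_u;Z\ne2)\le1/n$. At a cost of $1/n$ in total variation, we may then suppose that $Y_i=0$ whenever $Z_i\ne2$.

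Give $u$ the uniform distribution on the sphere, and reveal all $(Z_i,G_i)$ to the statistician. Let $V$ be the span of those $\zeta_i$ for which $Z_i=2$. The likelihood depends on $u$ only through its projection on $V$. Let $u_\perp$ be the projection of $u$ on $V^\perp$, and put $\tilde u=u-2u_\perp$. This reflection preserves the prior and the likelihood, so $(\text{data},u)$ and $(\text{data},\tilde u)$ have the same law.

With probability tending to one, $\dim V\le2nq\le D/2$. Given such a $V$, $|u_\perp|^2$ has mean at least $1/2$ and variance $O(1/D)$. Hence $|u-\tilde u|\ge1$ with probability tending to one, and then (A.1) gives
$$P(\mu_u-\mu_{\tilde u})^2\ge(1-e^{-1})qB^2\ge c\,q_n^{1-2/p}.$$
Any estimator has error at least a quarter of this against one of $\mu_u$ and $\mu_{\tilde u}$. By symmetry it has such an error against $\mu_u$ with probability at least $1/2-o(1)$. Together with Step 1, this proves the case $j=1$.

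*Step 3: the class $\mathcal P_3$.* Let $X=G$ and $\rho=(\log n)/n$. Put
$$\tau_0=\Big\{\frac{2\log(1/\rho)}{p-1}\Big\}^{1/2},\qquad\tau_1=\tau_0-\frac1{\tau_0},\qquad\mu_l=\rho\exp\Big(\tau_l\int\varphi_1X-\frac{\tau_l^2}2\Big),\quad l=0,1.$$
Both coefficient functions have $J=0$, and $E\mu_l^p=\rho^pe^{p(p-1)\tau_l^2/2}\le1$. The divergence between the two laws of the data is $n\rho(\tau_0-\tau_1)^2/2=O(1)$.

The $L_2(F)$ norm of $\mu_l$ is $\rho e^{\tau_l^2/2}$. It equals $\rho^{\kappa/2}$ for $l=0$ and $\{e^{-1}+o(1)\}\rho^{\kappa/2}$ for $l=1$. Thus $P(\mu_0-\mu_1)^2\ge c\rho^\kappa$. The two-point bound (Tsybakov (2009, Theorem 2.2)) and Step 1 prove the case $j=3$. ∎

### A.2. Proof of Theorem 2

*Step 1: the class $\mathcal P_1$.* Write $\eta_0=\eta_{\theta_0}$. The first lemma collects the properties of the layers.

**Lemma A.2.** *Each $g_t$ is nondecreasing and 1-Lipschitz. Given $X$, the variable $U_t(Y)-g_t(\eta_0)$ is sub-Gaussian with variance proxy $C/t$. Under C2 and C4, if $\|f\|_K\le\varepsilon$, then*
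$$P\Big\{g_t\Big(\eta_0+\int fX\Big)-g_t(\eta_0)\Big\}^2\le C(\varepsilon^2t^{-p/2}+\varepsilon^4).$$

The second lemma transfers errors from the sample to a new curve. Its cost $q_n$ is of smaller order than $n^{-\gamma}$.

**Lemma A.3.** *Assume C3 and C4. Let $g:\mathbb R\to[0,1]$ be nondecreasing and 1-Lipschitz, and put $d_\theta=g(\eta_\theta)-g(\eta_0)$. With probability at least $1-C/n$,*
$$Pd_\theta^2\le C(P_nd_\theta^2+q_n)\quad\text{for all }\theta\text{ with }J(\beta)\le R^2 .$$

For a fixed rough part, the functions $\eta_\theta$ form a translate of a vector space of dimension at most $m+1$. Their images under a monotone function form a VC-subgraph class of bounded index. The class $\{g_t(\eta_\theta):\theta\in\Theta_{\varepsilon_t}\}$ therefore has a $1/n$-cover in $L_1(P_n)$ of log cardinality at most $C(\varepsilon_t^{-1/s}+\log n)$; see van der Vaart and Wellner (1996, Lemmas 2.6.15 and 2.6.18, Theorem 2.6.7).

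Write $g^*=g_t(\eta_0)$ and $\hat g=g_t(\eta_{\hat\theta_t})$. Let $g^\circ$ be the member of the class obtained by moving the rough part of $\beta_0$ to its nearest net point. By (3.1),
$$P_n(\hat g-g^*)^2\le P_n(g^\circ-g^*)^2+2P_n\{(U_t-g^*)(\hat g-g^\circ)\}+1/n .$$
Let $W$ be the maximum, over $g$ in the cover, of
$$\frac{|P_n\{(U_t-g^*)(g-g^\circ)\}|}{\{P_n(g-g^\circ)^2\}^{1/2}},$$
with $0/0=0$. Replacing $\hat g$ by its nearest point in the cover and using $2xy\le x^2/4+4y^2$, we obtain
$$P_n(\hat g-g^*)^2\le C\{P_n(g^\circ-g^*)^2+W^2+1/n\}.$$
Conditionally on the curves, the sub-Gaussian maximal inequality gives $EW^2\le C(\varepsilon_t^{-1/s}+\log n)/(nt)$.

For $t\le T$ we have $\varepsilon_t^4\le q_n$ and
$$\varepsilon_t^2t^{-p/2}=\frac{\varepsilon_t^{-1/s}}{nt}=n^{-\gamma}t^{-\gamma-p/(4s+2)}.$$
Also $(\log n)/n=O(q_n)$ and $|\hat g-g^*|\le1$. Lemmas A.2 and A.3 now give
$$E\,P(\hat g-g^*)^2\le C\{n^{-\gamma}t^{-\gamma-p/(4s+2)}+q_n\}. \tag{A.2}$$

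The layers satisfy $\sum_{t\le T}tU_t(Y)=Y\wedge T$, and $E(Y-T)_+^2\le T^{2-p}EY^p\le CT^{2-p}$. By the Minkowski and Jensen inequalities,
$$\{E\mathcal L(\hat\mu_1)\}^{1/2}\le Cn^{-\gamma/2}\sum_{t=1,2,4,\dots,T}t^{1-\gamma/2-p/(8s+4)}+CTq_n^{1/2}+CT^{1-p/2}.$$
The last two terms have order $q_n^{1/2-1/p}$. If $p\ge8s+4$, the sum is bounded. If $p<8s+4$, it is at most $CT^{1-p/(8s+4)}$, and $n^{-\gamma/2}T^{-p/(8s+4)}\asymp q_n^{1/2}$. In both cases $E\mathcal L(\hat\mu_1)\le Cr_{n,1}$.

*Step 2: the class $\mathcal P_2$.* The added constraint does not exclude $g^\circ$, so (A.2) with $t=1$ holds for $\tilde\theta$. Put $\Delta=\eta_{\tilde\theta}-\eta_0$. By C4 and Minkowski's inequality, $P\Delta^4\le C(P\Delta^2)^2$.

The Paley–Zygmund inequality gives $F(\Delta^2\ge P\Delta^2/2)\ge c$. By Chebyshev's inequality, $|\eta_0|$ and $|\eta_{\tilde\theta}|$ are bounded by a constant outside a set of probability $c/2$. The derivative of $g_1(\eta)=1-\exp(-e^\eta)$ is bounded away from zero on bounded sets. Hence
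$$P\Delta^2\le CP\{g_1(\eta_{\tilde\theta})-g_1(\eta_0)\}^2=O_p(n^{-\gamma})$$
uniformly over $\mathcal P_2$.

With $B=n^{2\gamma/p}$ we have $|\hat\mu_2-\mu\wedge B|\le e(\mu\wedge B)|\Delta|+B1\{|\Delta|>1\}$. Also $P(\mu\wedge B)^4\le CB^{(4-p)_+}$. Therefore
$$\mathcal L(\hat\mu_2)\le C\{B^{2-p}+B^{(4-p)_+/2}P\Delta^2+B^2(P\Delta^2)^2\}=O_p(r_{n,2}).$$

*Step 3: the class $\mathcal P_3$.* It suffices to prove the $O_p$ bound along an arbitrary sequence of parameters in $\mathcal P_3$. Put $\rho=E\mu$, $N=n\rho$, $\tau=\|\beta_0\|_K$ and $\varepsilon=N^{-\gamma/2}$. Condition C2 reads
$$\rho e^{(p-1)\tau^2/2}\le M,\qquad\text{so that}\qquad E\mu^2=\rho^2e^{\tau^2}\le C\rho^\kappa . \tag{A.3}$$

Let $dQ=\mu\,dF/\rho$ and $Q_n=N^{-1}\sum_i\mu(X_i)\delta_{X_i}$. Identify $\theta$ with the function $f=\eta_\theta-\eta_0$, and define
$$\Gamma(f)=\frac1N\sum_i\{Y_i-\mu(X_i)\}f(X_i),\qquad\Psi(f)=Q_n(e^f-1-f)-\Gamma(f).$$
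Up to an additive constant, (3.2) divided by $\rho$ is
$$\Psi(f)+\frac{\lambda'}2J(\beta),\qquad\lambda'=\lambda/\rho . \tag{A.4}$$

**Lemma A.4.** *Let $p>2$, and take a sequence in $\mathcal P_3$ with $N\to\infty$. Then $\hat N/N\to1$ in probability. If $\lambda'/\varepsilon^2\to1$ in probability, then (A.4) has a unique minimizer with probability tending to one, its minimum is at least $-O_p(\varepsilon^2)$, and*
$$Q\hat f^2=O_p(\varepsilon^2),\qquad\langle\hat\beta-\beta_0,\beta_0\rangle_K=O_p(\varepsilon+\tau N^{-1/2}).$$

Passing to subsequences, we may assume that $N/\log n$ either tends to zero or is bounded away from zero. In the first case $\hat\mu_3=0$ with probability tending to one, by Markov's inequality, and (A.3) gives the bound.

In the second case Lemma A.4 applies to $\lambda'=\hat\lambda/\rho$. Outside an event of vanishing probability, $\hat N<\log n$ implies $N\le2\log n$, and (A.3) again gives the bound. It remains to treat the plug-in estimator.

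Let $Q^*$ be the law proportional to $\mu^2dF$. Under $Q$ and $Q^*$ the curve is Gaussian with covariance $K$, and with means $K\beta_0$ and $2K\beta_0$, respectively. Thus, under $Q^*$, $\hat f(X)$ is normal with mean $Q\hat f+\langle\hat\beta-\beta_0,\beta_0\rangle_K$ and variance at most $Q\hat f^2$. By (A.3), $\tau^2=O(\log n)=O(N)$, so this mean and variance are $O_p(1)$. Consequently
$$\mathcal L(\hat\mu^{\hat\lambda})=E\mu^2\cdot Q^*(e^{\hat f}-1)^2=O_p\Big\{\rho^\kappa(n\rho)^{-\gamma}+\rho^{\kappa-1}\frac{\log n}n\Big\}.$$
Each term is monotone in $\rho$, which lies between a multiple of $(\log n)/n$ and $M$. At both endpoints each term is $O(r_{n,3})$. ∎

### A.3. Proof of Theorem 3

(i) For $0\le\psi<\pi$ let $\alpha=0$ and $\beta_\psi=a(\varphi_1\cos\psi+\varphi_2\sin\psi)$. For a small $a>0$ and Gaussian $F$, these pairs lie in $\mathcal P_2$, and the laws of the data are mutually absolutely continuous. The events $\{\hat\beta\in\mathbb R\beta_\psi\setminus\{0\}\}$ are disjoint. Hence one of them has probability zero under all these laws. Fix that $\psi$.

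Apply Lemma A.1 with $\varphi=\beta_\psi/a$, with $Z$ standard normal, and with $S$ independent of $Z$. Let $S=1$ with probability $1-n^{-2}$, and otherwise let $\sqrt2S$ be standard exponential. Then $ES^2=1$ and $ES^4=1+5n^{-2}$. The law of $\mu$ is unchanged, so the new pair lies in $\mathcal P_2$ for large $n$. The law of the data changes by at most $1/n$ in total variation.

With probability at least $1-1/n$, therefore, either $\hat\beta=0$ or $\hat\beta\notin\mathbb R\beta_\psi$. In the first case $\mathcal L(\hat\mu)\ge\mathrm{Var}(e^{aZ})$. In the second, $\mathcal L(\hat\mu)=\infty$, because $Ee^{vS^2}=\infty$ for every $v>0$.

(ii) Let $b=R\nu_{m+1}^{-1/2}$ and $\beta_0=a\varphi_1+b\varphi_{m+1}$. For a small constant $\delta$, choose $a$ and $\alpha_0$ so that $\rho=\delta\lambda_n$ and $\tau^2=2\log(1/\rho)/(p-1)$. Then $E\mu^p=1$, $E\mu^2=\rho^\kappa$ and $N\to\infty$. If (3.2) has no minimizer, the error is $\rho^\kappa$, so suppose that it has one.

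Here (A.4) has $\lambda'=1/\delta$. Lemma A.4, applied with $\varepsilon^2$ in place of $\lambda'$, shows that $\Psi(f)+\varepsilon^2J(\beta)/2\ge-o_p(1)$ uniformly in $\theta$. The function $f^\circ=-b(\int\varphi_{m+1}X-b)$ corresponds to a coefficient function with $J=0$. Comparing the minimizer with it gives
$$\tfrac12(\delta^{-1}-\varepsilon^2)J(\hat\beta)\le\Psi(f^\circ)+o_p(1).$$

Under $Q$, $f^\circ$ is $N(0,b^2)$, so $E|\Psi(f^\circ)|\le e^{b^2/2}+bN^{-1/2}$. For small $\delta$, Markov's inequality gives $J(\hat\beta)\le R^2/4$ with probability at least $3/4-o(1)$. On this event $|\hat\beta_{m+1}|\le b/2$, so $\|\hat\beta-\beta_0\|_K\ge b/2$. By (A.1), the error is at least $\rho^\kappa(1-e^{-b^2/4})$. ∎

### B. Proofs of Lemmas

**Proof of Lemma A.1.** With $a=\langle f,\varphi\rangle_K$ we have $\int fX=aZ+S\int(f-a\varphi)G$. The last integral is normal with variance $v=\|f\|_K^2-a^2$ and is independent of $(Z,S)$. So $\int fX$ has mean zero, variance $\|f\|_K^2$, and fourth moment
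$$a^4EZ^4+6a^2vEZ^2S^2+3v^2ES^4\le L(a^2+v)^2.\qquad∎$$

**Proof of Lemma A.2.** Let $Y$ be Poisson with mean $e^\eta$. Differentiation gives
$$g_t'(\eta)=t^{-1}E\big[Y1\{\lfloor t/2\rfloor<Y\le t\}\big]\le\pi_t(\eta):=P(Y>t/2).$$
This proves the first claim.

The function $\pi_t$ is nondecreasing. With $\Delta=\int fX$, it follows that
$$|g_t(\eta_0+\Delta)-g_t(\eta_0)|\le|\Delta|\,\pi_t(\eta_0+1)+1\{|\Delta|>1\}.$$
A Poisson variable with mean $v$ has $p$th moment at most $C(1+v^p)$. Hence $P\pi_t(\eta_0+1)^4\le P\pi_t(\eta_0+1)\le Ct^{-p}$. The third claim follows from the Cauchy–Schwarz inequality and $P\Delta^4\le L\varepsilon^4$.

For the second claim, let $Y$ have mean $v$. Chernoff's bound and the inequality $y\log(y/v)-y+v\ge(\sqrt y-\sqrt v)^2$ give $P(|\sqrt Y-\sqrt v|\ge x)\le2e^{-x^2}$. Also $|U_t(Y)-U_t(v)|\le2t^{-1/2}|\sqrt Y-\sqrt v|$. Centering at the mean changes the sub-Gaussian constant by an absolute factor. ∎

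**Proof of Lemma A.3.** Fix $u\in\{1,1/2,1/4,\dots\}$, and put $\varepsilon=(u^4/n)^{s/(4s+1)}$ and $H=\varepsilon^{-1/s}$. Then $H\ge n^{1/(4s+1)}$ and
$$(\varepsilon/u)^4=H/n=q_nu^{-4/(4s+1)}. \tag{B.1}$$
We prove two uniform bounds, each of which holds with probability at least $1-e^{-H}$.

First consider the sets $A=\{|d_{\theta'}|>2u\}$, $\theta'\in\Theta_\varepsilon$. For a fixed rough part, each is a union of two sets from VC classes of bounded index. Their shatter coefficient $\mathcal S$ on $2n$ points thus satisfies $\log\mathcal S\le C(H+\log n)\le CH$. The relative Vapnik–Chervonenkis inequality (Boucheron, Bousquet, and Lugosi (2005, Theorem 5.1)) gives, for all these sets,
$$F(A)\le2P_n(A)+4\{\log(4\mathcal S)+H\}/n\le2P_n(A)+CH/n. \tag{B.2}$$

Second, we claim that for all rough parts $f$ with $\|f\|_K\le\varepsilon$ and $J(f)\le4R^2$,
$$P_n\Big(\Big|\int fX\Big|>u\Big)\le CH/n. \tag{B.3}$$
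Let $\Pi$ be the law of independent $w_k\sim N(0,\sigma_k^2)$, $k>m$, where $\sigma_k^{-2}=H(\varepsilon^{-2}+\nu_k)$. By (2.1), $\sum_k\sigma_k^2\le C\varepsilon^2$. Let $\Pi_f$ be the translate of $\Pi$ by the coefficients of $f$. Its divergence from $\Pi$ is
$$\tfrac12H\{\varepsilon^{-2}\|f\|_K^2+J(f)\}\le CH.$$

The series $w(X)=\sum_kw_k\int\varphi_kX$ converges $\Pi\times F$ almost surely. Put $I_w=1\{|w(X)|>u\}$. By C4 and Fatou's lemma, $PI_w\le L(\sum_k w_k^2)^2/u^4$. Hence $\int PI_w\,d\Pi_f\le C(\varepsilon/u)^4$.

For each $w$ we have $E\exp\{nP_nI_w-(e-1)nPI_w\}\le1$. By Markov's inequality, the $\Pi$-integral of this exponential is at most $e^H$ with probability at least $1-e^{-H}$. On that event, the variational formula for the divergence gives, simultaneously for all $f$,
$$\int P_nI_w\,d\Pi_f\le(e-1)\int PI_w\,d\Pi_f+CH/n\le CH/n .$$
Under $\Pi_f$, $w(X_i)$ is symmetric about $\int fX_i$. The left side is therefore at least half the left side of (B.3), which proves the claim.

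Given $\theta$, move its rough part to the nearest net point to obtain $\theta'$. Then $|d_\theta-d_{\theta'}|\le|\int fX|$ for some $f$ as in (B.3). By C4 and (B.1)–(B.3),
$$\begin{aligned}F(|d_\theta|>3u)&\le F(|d_{\theta'}|>2u)+L(\varepsilon/u)^4\\&\le2P_n(|d_{\theta'}|>2u)+CH/n\\&\le2P_n(|d_\theta|>u)+Cq_nu^{-4/(4s+1)}.\end{aligned}$$
The exceptional probabilities, summed over $u$, are at most $C/n$. For $|x|\le1$,
$$x^2\le36\sum_uu^21\{|x|>3u\},\qquad\sum_uu^21\{|x|>u\}\le\tfrac43x^2.$$
Multiplying the preceding bound by $u^2$ and summing over $u$ proves the lemma. ∎

**Proof of Lemma A.4.** Put $z_0=1$, $\nu_0=0$, and $z_k=\int\varphi_kX-\beta_{0k}$ for $k\ge1$. Under $Q$, the $z_k$ with $k\ge1$ are independent standard normal variables. Every $f=\eta_\theta-\eta_0$ can be written as $\sum_{k\ge0}f_kz_k$, with $f_k=\beta_k-\beta_{0k}$ for $k\ge1$. Define
$$\|f\|^2=\sum_{k\ge0}(1+\varepsilon^2\nu_k)f_k^2,\qquad h=\sum_{k\ge0}\frac{z_k^2}{1+\varepsilon^2\nu_k},\qquad D=N^{1/(2s+1)}.$$
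Then $|f(X)|\le\|f\|h^{1/2}$, $Qh\asymp D$, and $\varepsilon^2=D/N=D^{-2s}$. Since $h/Qh$ is a convex combination of the $z_k^2$, Jensen's inequality gives $Q\exp\{h/(4Qh)\}\le\sqrt2$.

We have $EQ_n\psi=Q\psi$ and $E\Gamma(f)^2=Qf^2/N$. Hence the dual norm of $\Gamma$ satisfies $E\|\Gamma\|^2=Qh/N\le C\varepsilon^2$.

*Quadratic term.* Fix $0<a<p-2$. By (A.3),
$$Q\mu^a=\rho^ae^{a(1+a)\tau^2/2}\le Ce^{-c\tau^2}.$$
With $B=N^{1/10}(1+\tau)^{-2}$, Markov's inequality gives $Q(\mu>B)=o\{(1+\tau)^{-4}\}$.

Split $Q_n=Q_n'+Q_n''$ according to whether $\mu\le B$ or $\mu>B$. Consider the bilinear form $Q_n'(fg)-Q(fg;\mu\le B)$. Its squared Hilbert–Schmidt norm with respect to $\|\cdot\|$ has expectation at most
$$BQh^2/N\le CBD^2/N=o\{(1+\tau)^{-2}\},$$
because $D^2\le N^{2/5}$. Hölder's inequality and Gaussian fourth moments give $|Q(fg;\mu>B)|\le\sqrt3\,\|f\|\|g\|Q(\mu>B)^{1/2}$. Therefore
$$\sup_{\|f\|,\|g\|\le1}|Q_n'(fg)-Q(fg)|=o_p\{(1+\tau)^{-1}\},\qquad\max_{0\le k\le m}Q_n''z_k^2=o_p\{(1+\tau)^{-2}\}. \tag{B.4}$$
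In particular, $\hat N/N=Q_n1+\Gamma(1)\to1$ in probability.

*Existence and rate.* Fix $A$. If $\|f\|\le A\varepsilon$, then $|f(X)|\le A\varepsilon h^{1/2}\le(h/D)^{1/2}$ for large $n$. By the exponential moment of $h/D$, uniformly on this ball and for $k\le m$,
$$Q_n|e^f-1-f-f^2/2|=O_p(\varepsilon^3D^{3/2})=o_p(\varepsilon^2), \tag{B.5}$$
$$Q_n|(e^f-1-f)z_k|=O_p(\varepsilon^2D)=O_p(N^{-1/2}). \tag{B.6}$$
Both final bounds use $s\ge2$.

By (B.5), with probability tending to one the excess of (A.4) over its value at $f=0$ is, throughout the ball, at least
$$\tfrac12Q_nf^2+\tfrac12\lambda'J(\beta-\beta_0)-(\|\Gamma\|+2R\varepsilon)\|f\|-o_p(\varepsilon^2). \tag{B.7}$$
By (B.4) and $Q_n\ge Q_n'$, the first two terms sum to at least $\|f\|^2/4$. This also shows that (A.4) is strictly convex.

For large $A$, (B.7) is positive on the sphere $\|f\|=A\varepsilon$ with probability close to one. A continuous convex function attains its minimum on a closed ball of a Hilbert space. Hence the global minimizer exists and $\|\hat f\|=O_p(\varepsilon)$. The excess at $\hat f$ is nonpositive, so (B.7) also gives $Q_n\hat f^2=O_p(\varepsilon^2)$. The minimum is at least $-\Gamma(\hat f)\ge-O_p(\varepsilon^2)$.

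*Unpenalized directions.* For $1\le k\le m$, the score equation in the direction $z_k$ is
$$Q_n\{(e^{\hat f}-1)z_k\}=\Gamma(z_k)=O_p(N^{-1/2}).$$
By (B.6), $Q_n(\hat fz_k)=O_p(N^{-1/2})$. By (B.4), with the Cauchy–Schwarz inequality for $Q_n''$,
$$Q_n(\hat fz_k)=\hat f_k+o_p\{\varepsilon/(1+\tau)\}.$$
Thus $\hat f_k=O_p\{N^{-1/2}+\varepsilon/(1+\tau)\}$. Finally, $|\beta_{0k}|\le\tau$ and $\sum_{k>m}\beta_{0k}^2\le R^2/\nu_{m+1}$, so
$$\langle\hat\beta-\beta_0,\beta_0\rangle_K=\sum_{k=1}^m\hat f_k\beta_{0k}+\sum_{k>m}\hat f_k\beta_{0k}=O_p(\tau N^{-1/2}+\varepsilon).\qquad∎$$
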